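# Simulated annealing for point processes with a bounded number of objects: a short proof of convergence

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Stoica, Gregori and Mateu proved that Metropolis-Hastings simulated annealing, cooled at a sufficiently slow logarithmic rate, converges in total variation to the uniform law on the optimal configurations of an object point process. They assume local stability, a bounded number of objects and an optimal set of positive measure. This paper gives a short, self-contained proof under the same assumptions and with the same cooling constant, for any birth proposal bounded below. For a non-increasing temperature, suitably scaled Gibbs measures decrease to the limit law, and transition kernels preserve this order. This observation replaces both Dobrushin's limit theorem and the summability estimate needed to apply it. Non-monotone schedules are covered under the summability hypothesis of the original theorem.

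*2000 Mathematics Subject Classification:* 60G55, 60J22, 60J05.

*Keywords and Phrases:* Bisous model, marked point process, Metropolis-Hastings dynamics, simulated annealing, cooling schedules.

## 1 Introduction

Road networks in images and filaments in galaxy catalogues can be modelled as configurations of interacting objects. Extracting such a pattern amounts to maximizing a point process density $p$. Simulated annealing does this by running a sampler for the law $\pi_n\propto p^{1/T_n}$ while the temperature $T_n$ tends to zero.

For finite state spaces, convergence under logarithmic cooling was proved in [2], and the sharp constant was found in [5]. General state spaces are treated in [4], and spatial birth-and-death samplers in [7]. Stoica, Gregori and Mateu [11, Theorems 3 and 4] proved convergence for the Metropolis-Hastings sampler of their Bisous model. That is the result proved again here.

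The earlier total variation proofs that we know in this setting follow the moving target $\pi_n$. They estimate the increments $\|\pi_n-\pi_{n+1}\|$ and then add up the errors that these increments cause. The second step is Dobrushin's limit theorem for non-stationary chains [1, 6, 12]. In [11] both steps are quoted from [7]. They are written out with a telescoping identity in [10] and, for a related algorithm, as a recursion in [9].

For a non-increasing temperature, neither step is needed. Scale $\pi_n$ to a measure $\rho_n$ that gives mass one to the optimal set. Then $\rho_n$ decreases to the limit law $\pi_\infty$, and the kernel $Q_n$ used at temperature $T_n$ satisfies
$$\rho_{n-1}Q_n\ \ge\ \rho_nQ_n\ =\ \rho_n\ \ge\ \pi_\infty .$$
So the image of $\rho_m$ under the dynamics dominates $\pi_\infty$ at all later times. For large $m$ its mass is almost one, so it is almost equal to $\pi_\infty$. It remains only to check that the chain forgets its starting point.

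This comparison is the contribution of the paper, and we know of no earlier annealing proof based on it. Two earlier uses of monotone measures are close. Haario and Saksman [4] use the masses of Gibbs weights scaled by their maximum in order to bound the increments (see also [10]). Moumeni [8] combines non-decreasing invariant measures with functional inequalities to bound merging times. Our other ingredients are borrowed and are proved for completeness: detailed balance is from [3], the passage through the empty configuration is from [11], and the resulting contraction is Doeblin's classical argument.

Sections 2 and 3 describe the setting and the model. Section 4 contains the algorithm, the proof and a discussion.

## 2 Object point processes: setting and notation

Let $K\subset\mathbb R^3$ be compact, with Lebesgue measure $\nu(K)>0$. Let $(M,\nu_M)$ be a probability space of marks, and put $\sigma=\nu\otimes\nu_M$. An object is a point of $K\times M$. A configuration $\mathbf y$ is a finite unordered collection of objects, counted with multiplicity. The reference Poisson law $\mu$ is given by
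$$\int F\,d\mu=e^{-\nu(K)}\sum_{j\ge0}\frac1{j!}\int F(\{\xi_1,\dots,\xi_j\})\,\sigma(d\xi_1)\cdots\sigma(d\xi_j).$$
Since $j/j!=1/(j-1)!$, every measurable $F\ge0$ satisfies Mecke's identity
$$\int\sum_{\xi\in\mathbf y}F(\mathbf y\setminus\xi,\xi)\,\mu(d\mathbf y)=\iint F(\mathbf x,\xi)\,\sigma(d\xi)\,\mu(d\mathbf x).\tag{1}$$

Let $p$ be a probability density with respect to $\mu$, and let $p_\star$ be its essential supremum. As in [11], three assumptions hold throughout.

- **(A1) Bounded number of objects.** For some integer $\delta\ge1$, the state space $\Omega$ consists of the configurations with at most $\delta$ objects, and $p=0$ outside $\Omega$.
- **(A2) Local stability.** There is $\Lambda\ge1$ such that $p(\mathbf x\cup\xi)\le\Lambda\,p(\mathbf x)$ for all $\mathbf x$ and $\xi$.
- **(A3) Optimal set of positive measure.** The set $\Omega_\star=\{p=p_\star\}$ has $\mu(\Omega_\star)>0$.

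Requiring $\Lambda\ge1$ loses nothing, since a smaller constant can be replaced by $1$. If the maximizers of $p$ form a set of positive measure, as assumed in [11], that set is $\Omega_\star$. The uniform law on $\Omega_\star$ is $\pi_\infty=\mu(\,\cdot\mid\Omega_\star)$.

All sets and functions are measurable. For a measure $\rho$ and a transition kernel $Q$, we write $\rho(g)=\int g\,d\rho$, $Qg(\mathbf x)=\int g(\mathbf y)\,Q(\mathbf x,d\mathbf y)$ and $(\rho Q)(g)=\rho(Qg)$. The total variation distance between probability measures is
$$\|\lambda-\lambda'\|=\sup_A\,[\lambda(A)-\lambda'(A)].$$
No absolute value is needed, because $A$ can be replaced by its complement.

## 3 Bisous model: checking the assumptions

In the Bisous model each object has $q$ extremity points, through which it can be connected to other objects. The density on $\Omega$ is
$$p(\mathbf y)=p(\emptyset)\prod_{s=0}^q\gamma_s^{\,n_s(\mathbf y)}\prod_{\kappa\in\Gamma}\gamma_\kappa^{\,n_\kappa(\mathbf y)},\tag{2}$$
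with $\gamma_s>0$, $\gamma_\kappa\in[0,1]$ and $0^0=1$. Here $n_s$ counts the objects connected at exactly $s$ extremities, $\Gamma$ is a finite set of pair interactions, and $n_\kappa$ counts the pairs in interaction $\kappa$. Connections and interactions are measurable relations between two objects. Their geometry plays no role below.

Assumption (A1) is obtained by truncation or from a hard-core interaction, which allows only a bounded number of centres in $K$.

**Lemma 1.** *Under (A1), the density (2) is measurable, takes finitely many values, and satisfies (A2) and (A3).*

*Proof:* For a fixed number of objects, each count is built from finitely many measurable pair relations, so it is measurable. The counts are bounded integers on $\Omega$. Hence $p$ takes finitely many values, and its essential supremum is attained on a set of positive measure.

Adding an object within $\Omega$ changes each $n_s$ by at most $\delta$ and decreases no $n_\kappa$. Thus (A2) holds with $\Lambda=\prod_s\max\{\gamma_s,\gamma_s^{-1}\}^{\delta}$. □

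From now on $p$ is any density satisfying (A1)–(A3), and $\Lambda$ is any constant for which (A2) holds.

## 4 Simulated annealing algorithm

Let $T_1,T_2,\dots$ be positive temperatures with $T_n\to0$. Put $w_n=(p/p_\star)^{1/T_n}$, and let $\pi_n$ be the probability measure proportional to $w_n\,d\mu$.

### 4.1 Sampling at a fixed temperature

Fix $p_b,p_d>0$ and $p_c\ge0$ with $p_b+p_d+p_c\le1$. From the state $\mathbf y$, the kernel $P_n$ proposes at most one of the following moves.

- **Birth**, with probability $p_b$: add an object drawn from a density $b(\mathbf y,\cdot)$ with respect to $\sigma$.
- **Death**, with probability $p_d$: remove an object $\xi\in\mathbf y$, chosen with probability $d(\mathbf y,\xi)$.
- **Change**, with probability $p_c$: choose $\xi\in\mathbf y$ and replace it by $\zeta$, with joint law $u(\mathbf y,\xi,\zeta)J(\xi,d\zeta)$.

The reference kernel $J$ is such that $\sigma(d\xi)J(\xi,d\zeta)$ is symmetric. This allows changes of the centre, of the mark, or of both. Several change moves may be mixed.

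We assume that $b\ge b_0$ for some constant $b_0>0$. The uniform proposal of [11] has $b_0=1/\nu(K)$. The mixture proposal of [11], with weight $p_1>0$ on the uniform part, has $b_0=p_1/\nu(K)$.

To define the acceptance probabilities, put
$$B=p_b\,b(\mathbf x,\xi)\,w_n(\mathbf x),\qquad D=p_d\,d(\mathbf x\cup\xi,\xi)\,w_n(\mathbf x\cup\xi),$$
$$U_{\xi\zeta}=p_c\,u(\mathbf x\cup\xi,\xi,\zeta)\,w_n(\mathbf x\cup\xi).$$
The birth $\mathbf x\to\mathbf x\cup\xi$, the death $\mathbf x\cup\xi\to\mathbf x$ and the change $\mathbf x\cup\xi\to\mathbf x\cup\zeta$ are accepted with respective probabilities
$$\min\{1,D/B\},\qquad\min\{1,B/D\},\qquad\min\{1,U_{\zeta\xi}/U_{\xi\zeta}\}.\tag{3}$$
A birth leaving $\Omega$ is rejected. Any other move with zero denominator in (3) is accepted. A death or change proposed at $\emptyset$ does nothing.

**Lemma 2.** *The law $\pi_n$ is invariant for $P_n$.*

*Proof:* Let the current state be distributed according to $w_n\,d\mu$. By (1), accepted births $\mathbf x\to\mathbf x\cup\xi$ and accepted deaths $\mathbf x\cup\xi\to\mathbf x$ both have measure $\min\{B,D\}\,\mu(d\mathbf x)\sigma(d\xi)$. Accepted changes have measure $\min\{U_{\xi\zeta},U_{\zeta\xi}\}\,\mu(d\mathbf x)\sigma(d\xi)J(\xi,d\zeta)$, which is symmetric in $\xi$ and $\zeta$. In all other cases the state does not move. So $P_n$ is reversible with respect to $\pi_n$. □

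### 4.2 Convergence and cooling schedule

The annealing chain $(Y_n)_{n\ge0}$ starts from an arbitrary law $\pi_0$ on $\Omega$. It moves from $Y_{n-1}$ to $Y_n$ by the kernel $Q_n=P_n^\delta$. We write $Q_{m,n}=Q_{m+1}\cdots Q_n$.

The proof uses the measures
$$\rho_n(A)=\frac1{\mu(\Omega_\star)}\int_Aw_n\,d\mu .$$
On $\Omega_\star$ we have $w_n=1$. Almost everywhere else, $w_n\le1$ and $w_n\to0$. Lemma 2 and dominated convergence therefore give
$$\rho_nQ_n=\rho_n,\qquad\rho_n\ge\pi_\infty,\qquad z_n:=\rho_n(\Omega)-1\longrightarrow0.\tag{4}$$
Also, since $p\le p_\star$ almost everywhere,
$$T_k\le T_j\quad\Longrightarrow\quad\rho_k\le\rho_j.\tag{5}$$

**Definition 1.** *The Dobrushin coefficient of a kernel $Q$ on $\Omega$ is $c(Q)=\sup_{\mathbf x,\mathbf y,A}\,[Q(\mathbf x,A)-Q(\mathbf y,A)]$.*

Only this definition will be used, and none of the coefficient's general properties.

**Theorem 1.** *Assume (A1)–(A3) and $T_n\to0$. Suppose that*

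*(a) $(T_n)$ is non-increasing, or (b) $\sum_{n\ge1}\|\pi_n-\pi_{n+1}\|<\infty$.*

*Suppose also that*
$$\lim_{n\to\infty}c(Q_{m,n})=0\quad\text{for every }m\ge0.\tag{6}$$
*Then $\|\pi_0Q_{0,n}-\pi_\infty\|\to0$, uniformly in the initial law $\pi_0$.*

*Proof:* Fix $1\le m<n$ and $A\subseteq\Omega$, and put $g=Q_{m,n}(\cdot,A)$.

In case (a), relations (4) and (5) give $\rho_{k-1}Q_k\ge\rho_kQ_k=\rho_k$ for $k\ge2$. By induction,
$$\rho_mQ_{m,n}\ge\rho_n\ge\pi_\infty.\tag{7}$$
Since $0\le g\le1$, it follows that
$$\pi_\infty(A)\le\rho_m(g)\le\sup g+z_m,\qquad\text{while}\qquad\mathbb P(Y_n\in A)=\mathbb E\,g(Y_m)\ge\inf g.$$
Subtracting and taking the supremum over $A$, we get
$$\|\pi_0Q_{0,n}-\pi_\infty\|\le z_m+c(Q_{m,n}).\tag{8}$$
Let $n\to\infty$ and then $m\to\infty$. This proves case (a).

In case (b) the temperature may rise at step $k$. By (5), $\rho_k-\rho_{k-1}$ is then a positive measure of mass $z_k-z_{k-1}$. So at every step, for $0\le h\le1$,
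$$\rho_k(h)=\rho_k(Q_kh)\le\rho_{k-1}(Q_kh)+|z_k-z_{k-1}|.$$
The induction now gives $\pi_\infty(A)\le\rho_m(g)+r_m$, where $r_m=\sum_{k>m}|z_k-z_{k-1}|$. Hence (8) holds with $z_m+r_m$ in place of $z_m$. Finally, $1+z_k=1/\pi_k(\Omega_\star)\le1/\mu(\Omega_\star)$, so
$$|z_k-z_{k-1}|\le\mu(\Omega_\star)^{-2}\,\|\pi_k-\pi_{k-1}\|.$$
Thus $r_m\to0$ by (b), and we conclude as before. □

The cooling rate is needed only to ensure (6).

**Theorem 2.** *Assume (A1)–(A3), $T_n\to0$ and $b\ge b_0>0$. Condition (6) holds whenever*
$$\sum_{n\ge1}\Lambda^{-\delta/T_n}=\infty.\tag{9}$$
*In particular it holds if, for some real $C$ and all large $n$,*
$$T_n\ge\frac{\delta\log\Lambda}{\log n+C}.\tag{10}$$
*If such a schedule also satisfies (a) or (b), the law of $Y_n$ converges to $\pi_\infty$ in total variation, uniformly in the initial law.*

*Proof:* Put $a=\min\{p_d,p_bb_0\}$ and $\eta_k=a\Lambda^{-1/T_k}$. By (3), (A2) and $d\le1$, a proposed death is accepted with probability at least $\min\{1,p_bb_0\Lambda^{-1/T_k}/p_d\}$. So $P_k$ removes an object from any non-empty configuration with probability at least $\eta_k$. It leaves $\emptyset$ unchanged with probability at least $p_d\ge\eta_k$. By (A1),
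$$Q_k(\mathbf y,\{\emptyset\})\ge\eta_k^\delta\quad\text{for all }\mathbf y\in\Omega.$$

Consequently, if a function $h$ takes values in a compact interval $I$, then $Q_kh$ takes values in the interval $\eta_k^\delta h(\emptyset)+(1-\eta_k^\delta)I$. Start from $h=\mathbf 1_A$ and apply this for $k=n,n-1,\dots,m+1$. We obtain
$$c(Q_{m,n})\le\prod_{k=m+1}^n(1-\eta_k^\delta)\le\exp\Big(-a^\delta\sum_{k=m+1}^n\Lambda^{-\delta/T_k}\Big).\tag{11}$$
So (9) implies (6). Under (10) we have $\Lambda^{-\delta/T_n}\ge e^{-C}/n$ for large $n$, which gives (9). The last assertion follows from Theorem 1. □

### 4.3 Discussion

**Relation to the original statements.** Theorem 3 of [11] assumes (b) and (6), and is case (b) of Theorem 1. Its additional conclusion $\pi_n\to\pi_\infty$ follows from (4), because $\pi_n\ge\pi_\infty/(1+z_n)$ gives $\|\pi_n-\pi_\infty\|\le z_n$. Theorem 4 of [11] establishes (6) for the schedule derived in its proof. That schedule is (10) with $C=\delta\log(p_b/\nu(K))$.

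**Why (a) or (b) is stated.** Theorem 2 of [11] asserts that (b) follows from $T_n\to0$. This needs a further condition, such as monotonicity. Unless $p\in\{0,p_\star\}$ almost everywhere, the Gibbs probability of $\Omega_\star$ is strictly decreasing in the temperature. A schedule that alternates long enough between $1/j$ and $1/(j+1)$, for $j=1,2,\dots$ in turn, then tends to zero and violates (b).

Under (a) the assertion is true, although our proof does not use it. Indeed (5) gives $\pi_n\ge\frac{1+z_{n+1}}{1+z_n}\,\pi_{n+1}$, whence $\|\pi_n-\pi_{n+1}\|\le z_n-z_{n+1}$.

**What has been removed.** For a non-increasing schedule, the classical argument first proves (b). It then uses the contraction inequality $\|\lambda Q-\lambda'Q\|\le c(Q)\|\lambda-\lambda'\|$ and the identity
$$\pi_mQ_{m,n}-\pi_n=\sum_{k=m}^{n-1}(\pi_k-\pi_{k+1})Q_{k,n}.$$
It ends with a triangle inequality through $\pi_mQ_{m,n}$ and $\pi_n$. All of this is replaced by the lines (7)–(8), in which no error accumulates. A sum remains only in case (b), where the hypothesis is itself a sum.

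**A rate of convergence.** Under (a), inequalities (8) and (11) give a finite-time bound. For the Bisous model, Lemma 1 provides $\theta\in(0,1)$ such that $p\le\theta p_\star$ almost everywhere outside $\Omega_\star$. Hence $z_m\le\theta^{1/T_m}/\mu(\Omega_\star)$.

Take $T_n=\tau/\log(n+1)$ with $\tau>\delta\log\Lambda$, and $m=\lfloor n/2\rfloor$. The right side of (11) then decays faster than any power of $n$, so
$$\sup_{\pi_0}\|\pi_0Q_{0,n}-\pi_\infty\|=O\big(n^{-\log(1/\theta)/\tau}\big).$$

## 5 Conclusion and perspectives

Under (A1)–(A3) and sufficiently slow monotone cooling, convergence follows from two facts. The scaled Gibbs measures decrease to the limit law, and visits to the empty configuration erase the initial condition. The proof of Theorem 1 uses nothing about the moves except invariance and (6), so it applies to any other sampler with these two properties.

Assumption (A3) is what makes the scaling possible, and (A1) makes the bound (11) uniform in the starting configuration. Optimal sets of measure zero and unbounded numbers of objects would need further arguments. We do not claim that the cooling constant $\delta\log\Lambda$ is optimal.
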